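\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for the boosted scaled subgradient method in DC programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferreira, Santos and Souza proved that their boosted scaled subgradient method (BSSM) converges to a critical point whenever the objective has the Kurdyka--\L{}ojasiewicz property at one cluster point of the iterates. We give a short proof of this theorem under the same hypotheses. The usual argument confines the iterates to a ball by induction and then shows that their path has finite length. We avoid both steps: a truncated distance to the cluster point, added to the desingularized objective gap, is non-increasing and has a subsequence tending to zero. The properties of the line search follow from three substitutions in one inequality. We also recover the iteration-complexity bounds and the rates for the function values.
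\end{abstract}

\noindent\textbf{Key words.} DC function, scaled subgradient method, Kurdyka--\L{}ojasiewicz property, Lyapunov function.

\section{Introduction}
This paper concerns the difference-of-convex (DC) problem
\begin{equation}\label{eq:P}
\min_{x\in\mathbb{R}^n}\ \phi(x):=g(x)-h(x),
\end{equation}
in which $g$ and $h$ are convex and only $g$ is required to be smooth. Problems of this form arise in clustering and in location theory. To solve them, Ferreira, Santos and Souza \cite{FSS} introduced the boosted scaled subgradient method (BSSM). It takes a scaled subgradient step from $x^k$ to a point $y^k$ and then searches further along the same line, as the boosted DC algorithm of \cite{AFV,AV} does. Their main convergence result \cite[Theorem~4.14]{FSS} reads as follows: \emph{if the iterates have a cluster point $x^*$ at which $\phi$ has the Kurdyka--\L{}ojasiewicz (K\L{}) property, then they converge to $x^*$, and $x^*$ is critical.}

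Our purpose is to give a simpler proof of this theorem, starting from the definition of the method. Let $\gamma$ be the desingularizing function, and let $\varepsilon$ be the radius of a ball around $x^*$ on which the K\L{} inequality is available. We show that, for an explicit $M>0$, the numbers
\begin{equation}\label{eq:V}
V_k:=M\min\{\|x^k-x^*\|,\varepsilon\}+\gamma\big(\phi(x^k)-\phi(x^*)\big)
\end{equation}
do not increase. If $x^k$ lies outside the ball, the first term is already maximal. If $x^k$ lies inside, the second term falls by at least as much as the first can grow. A subsequence of $(V_k)$ tends to zero, so $V_k\to0$ and $x^k\to x^*$.

The difficulty in theorems of this kind is that the K\L{} inequality is local, and the proofs known to us deal with it in one of two ways. The first goes back to \L{}ojasiewicz and, for descent methods, to Absil, Mahony and Andrews \cite{AMA}. One selects an iterate very close to $x^*$, and bounds partial sums of step lengths to show, by induction or through a first exit index, that all later iterates stay in the ball. This is the route of \cite{ABS,SU,FSS}, of \cite[Theorem~1]{BMMN} and, recently, of \cite{AJPT}. The second way makes the inequality uniform on the set of cluster points by compactness; see \cite[Lemma~6]{BST} and the concise treatment in \cite[Theorem~6.5]{LT}. It assumes bounded iterates and the K\L{} property at every cluster point, which is more than \cite{FSS} assumes. The proof by \eqref{eq:V} needs no selected iterate, no confinement argument, no sum of step lengths and no compactness.

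Several ingredients are borrowed. The one-step estimate \eqref{eq:step} is the classical one from \cite{AMA}. Without the truncation, \eqref{eq:V} appears in the confinement proofs as the quantity that must be small at the selected iterate; see \cite[Lemma~4.13]{FSS}. Passing from a subsequence to the whole sequence by monotonicity is the principle behind Fej\'er sequences \cite[Chapter~5]{BC}. Lemma~\ref{le:upper} is the known descent lemma for upper-$C^2$ functions; see \cite{APT} and \cite[Proposition~3.2]{ACPT}. What we add is the truncation, which gives monotonicity wherever the iterate lies. We are not aware of an earlier use of it for this purpose.

Section~\ref{sec:pre} lists the textbook facts on which we rely, and Section~\ref{sec:prob} states the assumptions. Section~\ref{sec:bssm} recalls BSSM and analyzes it. The main result is Theorem~\ref{th:main}; its proof does not use the complexity bounds of Section~\ref{sec:comp}. Section~\ref{sec:con} contains closing comments.

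\section{Preliminaries}\label{sec:pre}
A convex function $f:\mathbb{R}^n\to\mathbb{R}$ is locally Lipschitz and has a non-empty subdifferential $\partial f(x)$ at every point. It is strongly convex with modulus $\sigma>0$ when $f-(\sigma/2)\|\cdot\|^2$ is convex. For a locally Lipschitz $f$, we write $\partial_c f(x)$ for Clarke's subdifferential. Its support function is the generalized directional derivative $f^\circ(x;\cdot)$; see \cite[Proposition~2.1.2]{Clarke}.

\begin{proposition}[{\cite[Lemma~5.7 and Theorem~5.24]{Beck}, \cite[Section~2.3]{Clarke}}]\label{pr:facts}
Let $g,h:\mathbb{R}^n\to\mathbb{R}$, where $\nabla g$ is Lipschitz with constant $L$ and $h$ is strongly convex with modulus $\sigma$. For all $x,z\in\mathbb{R}^n$:
\begin{enumerate}
\item[(i)] $g(z)\le g(x)+\langle\nabla g(x),z-x\rangle+(L/2)\|z-x\|^2$;
\item[(ii)] $h(z)\ge h(x)+\langle w,z-x\rangle+(\sigma/2)\|z-x\|^2$ for every $w\in\partial h(x)$;
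\item[(iii)] $\partial_c(g-h)(x)=\{\nabla g(x)\}-\partial h(x)$.
\end{enumerate}
\end{proposition}

\section{The DC problem and assumptions}\label{sec:prob}
We study Problem~\eqref{eq:P} under the hypotheses of \cite{FSS}:
\begin{enumerate}
\item[(H1)] $g$ and $h$ are strongly convex on $\mathbb{R}^n$ with modulus $\sigma>0$;
\item[(H2)] $\phi_{\inf}:=\inf_{\mathbb{R}^n}\phi$ is finite;
\item[(H3)] $g$ is differentiable, and $\nabla g$ is Lipschitz with constant $L>\sigma$.
\end{enumerate}
Put $\ell:=L-\sigma$. The next inequality is all that the line search requires.

\begin{lemma}\label{le:upper}
For all $x,z\in\mathbb{R}^n$ and $v\in\partial_c\phi(x)$,
\begin{equation}\label{eq:upper}
\phi(z)\le\phi(x)+\langle v,z-x\rangle+\frac{\ell}{2}\|z-x\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
In Proposition~\ref{pr:facts}, use (iii) to write $v=\nabla g(x)-w$ with $w\in\partial h(x)$, and subtract (ii) from (i).
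\end{proof}

\begin{definition}
A point $x^*$ is \emph{critical} for Problem~\eqref{eq:P} when $\nabla g(x^*)\in\partial h(x^*)$.
\end{definition}

\section{Boosted scaled subgradient method}\label{sec:bssm}
Fix $0<\omega\le\varpi$. The method below is \cite[Algorithm~4.1]{FSS}, with the solution of its quadratic subproblem written out.

\begin{algorithm}[BSSM]\label{alg}\leavevmode
\begin{enumerate}
\item Take $x^0\in\mathbb{R}^n$, $\lambda_{\max}>0$, $\rho>0$, $\zeta\in(0,1)$ and $0<\beta_{\min}<\beta_{\max}<\omega/\ell$. Let $k=0$.
\item Select $w^k\in\partial h(x^k)$, $\beta_k\in[\beta_{\min},\beta_{\max}]$ and a symmetric matrix $H_k$ with eigenvalues in $[\omega,\varpi]$. Put
\[
v^k:=\nabla g(x^k)-w^k,\qquad d^k:=-\beta_kH_k^{-1}v^k,\qquad y^k:=x^k+d^k .
\]
\item Stop at $x^k$ if $d^k=0$.
\item Let $\lambda_k=\zeta^{j_k}\lambda_{\max}$ be the first of the numbers $\lambda=\zeta^j\lambda_{\max}$, $j=0,1,\dots$, for which
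\begin{equation}\label{eq:armijo}
\phi(y^k+\lambda d^k)\le\phi(y^k)-\rho\lambda^2\|d^k\|^2 .
\end{equation}
\item Put $x^{k+1}:=y^k+\lambda_kd^k$, increase $k$ by one and return to Step~2.
\end{enumerate}
\end{algorithm}

If the method stops, then $v^k=0$, so $x^k$ is critical. In that case we continue the sequence as a constant one, with $d^j=v^j=0$ for $j\ge k$. By Proposition~\ref{pr:facts}(iii) we have $v^k\in\partial_c\phi(x^k)$. The identities $v^k=-H_kd^k/\beta_k$ and $x^{k+1}-x^k=(1+\lambda_k)d^k$ give
\begin{equation}\label{eq:basic}
\langle v^k,d^k\rangle\le-\frac{\omega}{\beta_{\max}}\|d^k\|^2,\quad
\|v^k\|\le\frac{\varpi}{\beta_{\min}}\|d^k\|,\quad
\|x^{k+1}-x^k\|\le(1+\lambda_{\max})\|d^k\| .
\end{equation}

\subsection{Well definition and partial asymptotic convergence analysis}
We first check that Step~4 terminates. Because $\beta_{\max}<\omega/\ell$, the constants
\[
\alpha:=\frac{\omega}{\beta_{\max}}-\frac{\ell}{2},\qquad
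\kappa:=\alpha-\frac{\ell}{2},\qquad
\delta:=\frac{2\kappa}{\ell+2\rho}
\]
are positive.

\begin{proposition}\label{pr:descent}
At every iteration:
\begin{enumerate}
\item[(i)] $\phi(y^k)\le\phi(x^k)-\alpha\|d^k\|^2$;
\item[(ii)] $\langle u,d^k\rangle\le-\kappa\|d^k\|^2$ for all $u\in\partial_c\phi(y^k)$, that is, $\phi^\circ(y^k;d^k)\le-\kappa\|d^k\|^2$;
\item[(iii)] \eqref{eq:armijo} holds for all $\lambda\in(0,\delta]$, so Step~4 terminates.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $u\in\partial_c\phi(y^k)$. Taking $(x,z)$ equal to $(x^k,y^k)$, $(y^k,x^k)$ and $(y^k,y^k+\lambda d^k)$ in \eqref{eq:upper}, we get
\begin{align*}
\phi(y^k)-\phi(x^k)&\le\langle v^k,d^k\rangle+\tfrac{\ell}{2}\|d^k\|^2\le-\alpha\|d^k\|^2,\\
\langle u,d^k\rangle&\le\phi(y^k)-\phi(x^k)+\tfrac{\ell}{2}\|d^k\|^2\le-\kappa\|d^k\|^2,\\
\phi(y^k+\lambda d^k)-\phi(y^k)&\le\lambda\langle u,d^k\rangle+\tfrac{\ell}{2}\lambda^2\|d^k\|^2\le-\rho\lambda^2\|d^k\|^2 .
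\end{align*}
The first line uses \eqref{eq:basic}, the second uses the first, and the third uses the second together with $0<\lambda\le\delta$.
\end{proof}

Step~4 ensures $\phi(x^{k+1})\le\phi(y^k)$. Hence item (i) and \eqref{eq:basic} yield
\begin{equation}\label{eq:dec}
\phi(x^k)-\phi(x^{k+1})\ge\alpha\|d^k\|^2\ge M\|v^k\|\,\|x^{k+1}-x^k\|,
\qquad M:=\frac{\alpha\beta_{\min}}{\varpi(1+\lambda_{\max})} .
\end{equation}

\begin{proposition}\label{pr:crit}
The sequences $(d^k)$, $(v^k)$ and $(x^{k+1}-x^k)$ tend to zero, and each cluster point of $(x^k)$ is critical.
\end{proposition}
\begin{proof}
By (H2) and \eqref{eq:dec}, the values $\phi(x^k)$ converge and $d^k\to0$. The other two limits follow from \eqref{eq:basic}. If $x^k\to x^*$ along a subsequence, then $w^k=\nabla g(x^k)-v^k\to\nabla g(x^*)$ along it. Passing to the limit in $h(z)\ge h(x^k)+\langle w^k,z-x^k\rangle$, for each $z$, gives $\nabla g(x^*)\in\partial h(x^*)$.
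\end{proof}

\subsection{Iteration-complexity bounds}\label{sec:comp}
Since $\delta$ does not depend on $k$, the bounds of \cite[Theorems~4.7 and 4.9]{FSS} need no further study of the line search. Put
\[
\lambda_{\min}:=\min\{\lambda_{\max},\zeta\delta\},\qquad
T:=\frac{\phi(x^0)-\phi_{\inf}}{\alpha+\rho\lambda_{\min}^2}.
\]

\begin{theorem}\label{th:comp}
For every $N\ge0$ we have $\min_{0\le k\le N}\|y^k-x^k\|\le\sqrt{T/(N+1)}$. Given $\tau>0$, the first index $K$ with $\|y^K-x^K\|\le\tau$ is zero or smaller than $T/\tau^2$. Before this index, Step~4 evaluates $\phi$ at no more than
\[
\frac{T}{\tau^2}\left(1+\frac{\log(\lambda_{\min}/\lambda_{\max})}{\log\zeta}\right)
\]
trial points.
\end{theorem}
\begin{proof}
Either $\lambda_k=\lambda_{\max}$, or $\lambda_k/\zeta$ was rejected and so exceeds $\delta$. Thus $\lambda_k\ge\lambda_{\min}$, which means $j_k\le\log(\lambda_{\min}/\lambda_{\max})/\log\zeta$. Adding \eqref{eq:armijo} to Proposition~\ref{pr:descent}(i) gives $\phi(x^k)-\phi(x^{k+1})\ge(\alpha+\rho\lambda_{\min}^2)\|d^k\|^2$, whence $\sum_k\|d^k\|^2\le T$. This proves the first two claims. The third follows because iteration $k$ uses $j_k+1$ trial points.
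\end{proof}

\subsection{Convergence analysis under the K\L{} property}
We now turn to the convergence of the whole sequence, using the same form of the K\L{} property as \cite{FSS}.

\begin{definition}\label{def:KL}
The function $\phi$ has the \emph{K\L{} property} at $x^*$ if there are $\varepsilon>0$, $\eta\in(0,+\infty]$ and a continuous concave $\gamma:[0,\eta)\to\mathbb{R}_+$, with $\gamma(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\[
\gamma'\big(\phi(x)-\phi(x^*)\big)\dist\big(0,\partial_c\phi(x)\big)\ge1
\]
whenever $\|x-x^*\|<\varepsilon$ and $0<\phi(x)-\phi(x^*)<\eta$. We call $\gamma$ a desingularizing function.
\end{definition}

\begin{theorem}[{\cite[Theorem~4.14]{FSS}}]\label{th:main}
Let $x^*$ be a cluster point of the sequence $(x^k)$ generated by Algorithm~\ref{alg}. If $\phi$ has the K\L{} property at $x^*$, then $x^k\to x^*$ and $x^*$ is critical.
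\end{theorem}
\begin{proof}
The point $x^*$ is critical by Proposition~\ref{pr:crit}, and we may assume that the method does not stop. By \eqref{eq:dec} and the continuity of $\phi$, the numbers $r_k:=\phi(x^k)-\phi(x^*)$ decrease strictly to $0$. For all $k$ large enough that $r_k<\eta$, put
\[
V_k:=M\min\{\|x^k-x^*\|,\varepsilon\}+\gamma(r_k).
\]
We claim that $V_{k+1}\le V_k$. If $\|x^k-x^*\|\ge\varepsilon$, neither term can increase. If $\|x^k-x^*\|<\varepsilon$, then concavity, \eqref{eq:dec} and the K\L{} inequality give, in turn,
\begin{equation}\label{eq:step}
\begin{aligned}
\gamma(r_k)-\gamma(r_{k+1})&\ge\gamma'(r_k)(r_k-r_{k+1})\\
&\ge M\gamma'(r_k)\|v^k\|\,\|x^{k+1}-x^k\|\ge M\|x^{k+1}-x^k\|,
\end{aligned}
\end{equation}
while the first term increases by at most $M\|x^{k+1}-x^k\|$, by the triangle inequality. This proves the claim. Along a subsequence with $x^k\to x^*$ we have $V_k\to0$. By monotonicity the whole sequence $(V_k)$ tends to $0$, and so $x^k\to x^*$.
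\end{proof}

Finite length and the rates are now consequences of convergence. The recursion used for the rates is standard \cite{AB,FGP}, and finite termination for $\theta>1/2$ was observed for general descent methods in \cite{BMMN}. The next statement contains \cite[Theorem~4.15]{FSS}.

\begin{theorem}\label{th:rates}
Under the hypotheses of Theorem~\ref{th:main}, let $r_k:=\phi(x^k)-\phi(x^*)$. There is an index $N$ such that
\begin{equation}\label{eq:length}
\|x^k-x^*\|\le\sum_{j\ge k}\|x^{j+1}-x^j\|\le\frac{\gamma(r_k)}{M},\qquad k\ge N .
\end{equation}
If moreover $\gamma(t)=(D/\theta)t^\theta$ with $D>0$ and $\theta\in(0,1]$, and $c:=\alpha\beta_{\min}^2/(\varpi D)^2$, then:
\begin{enumerate}
\item[(i)] for $\theta>1/2$, the method stops after finitely many iterations;
\item[(ii)] for $\theta=1/2$, we have $r_k\le r_Ne^{-c(k-N)}$ for all $k\ge N$;
\item[(iii)] for $\theta<1/2$, we have $r_k\le[(1-2\theta)c\,(k-N)]^{-1/(1-2\theta)}$ for all $k>N$.
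\end{enumerate}
\end{theorem}
\begin{proof}
All claims are trivial if the method stops, so suppose it does not. By Theorem~\ref{th:main} there is $N$ such that $\|x^k-x^*\|<\varepsilon$ and $0<r_k<\eta$ for $k\ge N$. Summing \eqref{eq:step} gives \eqref{eq:length}. For the power function $\gamma$, the K\L{} inequality implies $\|v^k\|\ge r_k^{1-\theta}/D$. Hence \eqref{eq:basic} and \eqref{eq:dec} give
\[
r_k-r_{k+1}\ge c\,r_k^{2-2\theta},\qquad k\ge N .
\]
If $\theta>1/2$, this forces $r_k^{2\theta-1}\ge c$, which contradicts $r_k\to0$. If $\theta=1/2$, it gives $r_{k+1}\le(1-c)r_k\le e^{-c}r_k$. If $q:=1-2\theta>0$, the convexity of $t\mapsto t^{-q}$ yields
\[
r_{k+1}^{-q}-r_k^{-q}\ge q\,r_k^{-q-1}(r_k-r_{k+1})\ge qc,
\]
and therefore $r_k^{-q}\ge qc\,(k-N)$.
\end{proof}

By \eqref{eq:length}, the iterates converge at a geometric rate when $\theta\ge1/2$. A further statement, \cite[Theorem~4.16]{FSS}, asserts linear convergence for every $\theta\in(0,1]$. Its proof uses $Dt^{1-\theta}$ in place of $\gamma'(t)=Dt^{\theta-1}$, and the next example shows that the statement fails in this generality.

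\begin{example}
On $\mathbb{R}$ let $g(x)=2x^2$ and $h(x)=2x^2-\sin^4x$, so that $\phi(x)=\sin^4x$. Since $\phi''\le3$, (H1)--(H3) hold with $\sigma=1$ and $L=4$. The K\L{} property holds at $0$ with $\gamma(t)=4t^{1/4}$, because $\gamma'(\phi(x))|\phi'(x)|=4\cos x\ge1$ for $0<|x|<1$. Take $H_k=\omega=\varpi=\lambda_{\max}=1$, $\beta_k=\beta_{\min}=1/8$, $\beta_{\max}=1/4$ and $x^0=1/2$. Then
\[
x^{k+1}=x^k-\frac{1+\lambda_k}{2}\,\sin^3(x^k)\cos(x^k),
\qquad\text{so}\qquad 0<x^k-(x^k)^3\le x^{k+1}<x^k .
\]
The limit of $(x^k)$ is a critical point in $[0,1/2]$, hence it is $0$. It follows that $x^{k+1}/x^k\to1$, which rules out any bound $x^k\le C\mu^k$ with $\mu<1$.
\end{example}

\section{Conclusions}\label{sec:con}
The convergence theorem for BSSM rests on the upper bound \eqref{eq:upper}, which settles the line search, and on the monotonicity of \eqref{eq:V}, which turns a cluster point into a limit. Apart from the K\L{} property, the second step uses only the continuity of $\phi$, the strict decrease of its values, and the inequality between the outer terms of \eqref{eq:dec}. It therefore applies unchanged to any method with these properties, including those that satisfy the strong descent conditions of \cite{AMA}. We have not treated the linearly constrained variant of \cite[Section~5]{FSS}.

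\end{document}
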